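# Dominating least squares by SLOPE takes three tuning parameters when the design matrix is orthogonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of the Sorted $\ell_1$ Penalized Estimator (SLOPE) are usually chosen from the data within a small family, such as the arithmetic sequences of OSCAR. We ask for which families this choice can make SLOPE better than ordinary least squares (OLS) at every value of the regression coefficients. For an orthogonal design and Gaussian noise we prove that this is possible if and only if the family spans at least three dimensions. In particular, no method of tuning OSCAR dominates OLS, however many predictors there are. With three parameters, SLOPE can dominate OLS and also nearly attain the risk of the best fixed weights. The obstruction depends on exact orthogonality: with at least three predictors, OSCAR can be tuned to dominate OLS for every non-orthogonal design sufficiently close to an orthogonal one.

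## 1 Introduction

### 1.1 Motivation and earlier work

Consider the linear model $Y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is a fixed matrix of rank $p$ and $\varepsilon\sim N(0,\sigma^2I_n)$. The least squares estimator is $\hat\beta^{OLS}=(X'X)^{-1}X'Y$. Write $b^\downarrow$ for the vector of absolute values of $b$ in nonincreasing order, and let
$$K=\{x\in\mathbb R^p:x_1\ge\dots\ge x_p\ge0\}.$$
For a tuning vector $\Lambda=(\lambda_1,\dots,\lambda_p)'\in K$, the SLOPE estimator [1] is
$$\hat\beta_\Lambda=\operatorname*{arg\,min}_{b\in\mathbb R^p}\Big[\tfrac12\|Y-Xb\|^2+J_\Lambda(b)\Big],\qquad J_\Lambda(b)=\langle\Lambda,b^\downarrow\rangle .$$
The vector $\Lambda=0$ gives OLS, constant sequences give LASSO, and arithmetic sequences give OSCAR [3].

Skalski, Graczyk, Kołodziejek and Wilczyński [15] studied SLOPE in the orthogonal design
$$X'X=nI_p.\tag{1}$$
They identified $\hat\beta^{OLS}-\hat\beta_\Lambda$ as a projection onto a signed permutahedron and proved that SLOPE consistently recovers the pattern of $\beta$, that is, its signs, its clusters and their order. General designs are treated in [2]. In the denoising experiment of [15], both cross-validated LASSO and a debiased SLOPE with arithmetic weights have smaller error than OLS. That experiment concerns one clustered signal. We ask whether tuning can guarantee an advantage over OLS for all signals, and how rich the family of weights must be.

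**Definition 1.1 (Tuning family and tuning rule).** A *tuning family* is a nonempty set $L\subset K$ closed under multiplication by nonnegative numbers. Its *dimension* $\dim L$ is the dimension of its linear span. A *tuning rule in $L$* is a measurable function $\hat\Lambda=\hat\Lambda(Y,U)$ with values in $L$, where $U$ is an auxiliary random variable independent of $Y$.

**Example 1.2.** The OSCAR family $\lambda_i=c_0+c_1(p-i)$ has dimension two for $p\ge2$. The *quadratic family* $\lambda_i=c_0+c_1(p-i)+c_2(p-i)^2$ has dimension three for $p\ge3$. In both cases the $c_j$ range over $[0,\infty)$.

**Definition 1.3 (Domination).** The risk of a tuning rule is
$$R(\beta,\hat\Lambda)=\sigma^{-2}\,\mathbb E\|X\hat\beta_{\hat\Lambda}-X\beta\|^2 .$$
The rule *dominates OLS* if $R(\beta,\hat\Lambda)\le R(\beta,0)=p$ for all $\beta$, with strict inequality for some $\beta$.

Tuning rules include cross-validation with random folds, information criteria and minimization of an unbiased risk estimate. We treat $\sigma$ as known, which only strengthens the negative result. If $n>p$, the least squares residuals can serve as $U$, so our constructions need no external randomization.

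Stein [16] proved that OLS is admissible for $p\le2$ and inadmissible for $p\ge3$. Under (1), the positive-part version of the James–Stein estimator [9] is ridge regression with one data-driven parameter. Tibshirani and Rosset [19] obtained domination when this parameter minimizes the unbiased risk estimate. Zhou and Hwang [20] and Maruyama [12] constructed sparse estimators that dominate OLS, but their families exclude soft thresholding. On the negative side, Kempthorne [10] showed that least squares after variable selection cannot dominate OLS, and Hansen [7] found by simulation that LASSO is worse than OLS on a large part of the parameter space. The minimaxity of SLOPE proved by Su and Candès [18] is asymptotic and concerns sparse classes. We are not aware of earlier work that determines which families of SLOPE weights allow domination.

We prove that under (1) the exact condition is $\dim L\ge3$. The hard case is $\dim L=2$. It does not reduce to Stein's two-dimensional theorem, because the directions in which OSCAR moves $\hat\beta^{OLS}$ depend on the pattern and span all of $\mathbb R^p$. In fact the conclusion for OSCAR is reversed by an arbitrarily small change of the design.

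### 1.2 Outline of the paper

In Section 2 we attach a vector field to each tuning rule and study its trajectories. The differential inequality for the bias used there goes back to [8, 16]. The link between admissibility and recurrence is due to Brown [4], and testing curves against integrable functions is an idea of Fuglede [6].

Section 3 contains the characterization in the orthogonal design (Theorem 3.1). In Section 4 we construct dominating OSCAR rules for other designs (Theorem 4.1), using flows of finite energy in the spirit of Lyons [11]. In Section 5 we show that three parameters give domination together with an oracle inequality (Theorem 5.1), and we comment on debiased SLOPE. The lemmas are proved in the Appendix.

## 2 Approach by the flow of the bias

### 2.1 Technical results

Assume (1), and put
$$y=\sqrt n\,\hat\beta^{OLS}/\sigma,\qquad\theta=\sqrt n\,\beta/\sigma,\qquad z=y-\theta\sim N(0,I_p).$$
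The residuals are independent of $y$ and their law does not involve $\theta$, so we regard them as part of $U$. After dividing the tuning vectors by $\sigma\sqrt n$, SLOPE becomes
$$\operatorname{prox}_\Lambda(y)=\operatorname*{arg\,min}_x\big[\tfrac12\|y-x\|^2+J_\Lambda(x)\big],$$
and the risk becomes $R(\theta,\hat\Lambda)=\mathbb E_\theta\|\operatorname{prox}_{\hat\Lambda}(y)-\theta\|^2$. We call $g_\Lambda(y)=y-\operatorname{prox}_\Lambda(y)$ the *displacement*.

Let $W$ be the group of signed permutation matrices, so that $J_\Lambda(x)=\max_{w\in W}\langle w\Lambda,x\rangle$. Put $\alpha_i=e_i-e_{i+1}$ for $i<p$ and $\alpha_p=e_p$. The numbers $a_i(x)=\langle\alpha_i,x\rangle$ are the *gaps* of $x$, and $K$ is the set where all gaps are nonnegative.

Let $r_i\in W$ be the reflection in $\alpha_i^\perp$. For $I\subset\{1,\dots,p\}$, let $W_I$ be the group generated by the $r_i$ with $i\in I$. Let $P_I$ be the orthogonal projection onto $V_I=\operatorname{span}\{\alpha_i:i\in I\}$. For $w\in W_I$ we have $wx-x\in V_I$ and $\|P_Iwx\|=\|P_Ix\|$.

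**Fact 2.1 (Basic properties of SLOPE [1, 13, 15]).**

(a) The displacement $g=g_\Lambda(y)$ is the projection of $y$ onto $\operatorname{conv}(W\Lambda)$, and $g\in\partial J_\Lambda(y-g)$.

(b) For $x\in K$ and $w\in W$ we have $\operatorname{prox}_\Lambda(wx)=w\,\Pi_K(x-\Lambda)$, where $\Pi_K$ is the projection onto $K$.

(c) The derivative of $g_\Lambda$ is almost everywhere an orthogonal projection of rank $p-k_\Lambda(y)$. Here $k_\Lambda(y)$ is the number of distinct nonzero absolute values in $\operatorname{prox}_\Lambda(y)$.

By (a), $\|g_\Lambda(y)\|\le\|y\|$ and $g_\Lambda(wy)=wg_\Lambda(y)$. Moreover, $g_\Lambda(y)\ne0$ whenever $\Lambda\neq0$ and $y\ne0$. Monotonicity of the projection, applied to $y$ and $r_iy$, gives
$$a_i(g_\Lambda(y))\,a_i(y)\ge0.\tag{2}$$

For a tuning rule $\hat\Lambda$, write $g=g_{\hat\Lambda}(y)$ and define
$$f(\theta)=\mathbb E_\theta\,g,\qquad q(\theta)=\mathbb E_\theta\|g\|^2 .$$
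Thus $-f$ is the bias. Both functions are smooth, being Gaussian convolutions, and $\|f\|\le\sqrt q\le\|\theta\|+\sqrt p$. Differentiation under the integral gives $\operatorname{div}f=\mathbb E_\theta\langle g,z\rangle$. Hence
$$R(\theta,\hat\Lambda)=p+q(\theta)-2\operatorname{div}f(\theta).\tag{3}$$

A rule is *symmetric* if its conditional law given $y$ is unchanged when $y$ is replaced by $wy$, $w\in W$. For a linear subspace $S$, an index $i$ is *active* if $a_i$ does not vanish identically on $S$. The next lemma limits how far $f$ can point away from $S$.

**Lemma 2.2.** *Let $\hat\Lambda$ be a symmetric rule with values in $S\cap K$. Then for all $\theta$ and $i$,*
$$a_i(f(\theta))=\mathbb E_\theta\Big[|a_i(g)|\tanh\frac{|a_i(y)|\,a_i(\theta)}{\|\alpha_i\|^2}\Big].\tag{4}$$
*Suppose further that $\theta\in K$, $D\ge1$ and $a_i(\theta)\ge D$ for all $i\notin I$. Put $\Delta=q/D+e^{-D}\sqrt q$. The following bounds hold at $\theta$, with $C$ depending only on $p$.*

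*(a) $\operatorname{dist}(f,S+V_I)\le C\Delta$.*

*(b) If $I$ contains no active index, then $\operatorname{dist}(f,S)\le C\Delta$.*

*(c) If all gaps of $\theta$ are at least $1$, then for every $\eta\in(0,1)$,*
$$\operatorname{dist}(f,S)\le C\Big(\frac1\eta\sum_{i\in I}a_i(f)+\sqrt{\eta q}+\frac q\eta+\Delta\Big).$$

### 2.2 Trajectories

Suppose that $\hat\Lambda$ is symmetric, is not almost surely zero, and has risk at most $p$ everywhere. By (3),
$$\operatorname{div}f\ge q/2>0\quad\text{on }\mathbb R^p.\tag{5}$$
Since $f$ grows at most linearly, the solutions of $\dot\theta=f(\theta)$ exist for all times. Consider solutions starting in
$$K_2=\{\theta:a_i(\theta)\ge2\text{ for all }i\}.$$
By (4), every gap is nondecreasing along such a trajectory, so the trajectory stays in $K_2$. Its first coordinate
$$s=s(\theta)=\theta_1=\sum_ia_i(\theta)$$
has positive derivative, and
$$s\le\|\theta\|\le\sqrt p\,s,\qquad ds\le\sqrt q\,dt.\tag{6}$$
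Put $Q(t)=\int_0^tq(\theta(u))\,du$. Inequality (5) says that the flow expands volume, which has the following consequence.

**Lemma 2.3.** *Let $\mathcal H$ be a countable family of nonnegative integrable Borel functions on $K_2$. There is a trajectory in $K_2$ along which $s\to\infty$, $Q\le C\log s$ for some constant $C$, and*
$$\int_0^\infty\sqrt{H(\theta(t))\,q(\theta(t))}\,dt<\infty\qquad\text{for every }H\in\mathcal H.\tag{7}$$

## 3 Tuned SLOPE vs. OLS in the orthogonal design

**Theorem 3.1.** *Assume (1), and let $L$ be a tuning family.*

*(a) If $\dim L\le2$, then every tuning rule in $L$ that is not almost surely zero has $R(\beta,\hat\Lambda)>p$ for some $\beta$.*

*(b) If $\dim L\ge3$, then some tuning rule in $L$ has $R(\beta,\hat\Lambda)<p$ for all $\beta$. If $L$ is convex, the rule can be a function of $\hat\beta^{OLS}$ alone.*

### 3.1 At most two tuning parameters

The proof of (a) rests on a dichotomy. A trajectory whose active gaps grow quickly stays at bounded distance from a plane. Any other trajectory passes through thin tubes at infinitely many scales. Both possibilities contradict (7).

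*Proof of Theorem 3.1(a).* Let $S=\operatorname{span}L$. Suppose that a rule in $L$ is not almost surely zero and has risk at most $p$ everywhere. Replace it by $\hat\Lambda(wy,U)$, where $w$ is uniform on $W$ and independent of $(y,U)$. The new risk at $\theta$ is the average of the old risks over the orbit $W\theta$. We may therefore assume that the rule is symmetric, and Section 2.2 applies.

*Test functions.* Put $\epsilon=1/(40p)$ and $\delta=\epsilon^p$. For each set $I$ containing an active index, let
$$F_I=(\mathrm{Id}-P_I)S,\qquad S_I=S\cap V_I^\perp .$$
Then $S_I\subset F_I$, $\dim F_I\le2$ and $\dim S_I\le1$. Define
$$A_I=\{\theta\in K_2:\operatorname{dist}(\theta,F_I)\le s^{3\epsilon}\},\qquad B_I=\{\theta\in A_I:\operatorname{dist}(\theta,S_I)\le s^{9/10}\}.$$
In orthonormal coordinates adapted to $S_I\subset F_I$, we see that the parts of $A_I$ and $B_I$ with $s\le N$ have volumes $O(N^{2+3/40})$ and $O(N^{1+9/10+3/40})$, respectively. Summation over dyadic ranges of $s$ shows that the following functions are integrable on $K_2$:
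$$H_0=s^{-p-1},\qquad H_{1,j}=\frac{\mathbf 1\{\operatorname{dist}(\theta,S)\le j\}}{(s\log s)^2}\quad(j\in\mathbb N),$$
$$H_{2,I}=s^{-21/10}\,\mathbf 1_{A_I},\qquad H_{3,I}=s^{-2}\,\mathbf 1_{B_I}.$$
Fix a trajectory given by Lemma 2.3 for this family. The constants below may depend on $p$, on $S$ and on this trajectory.

*Case 1: for all large $s$, every active gap exceeds $s^\delta$.* Apply Lemma 2.2(b) with $I$ the set of inactive indices and $D=s^\delta$. For large $s$,
$$\operatorname{dist}(f,S)\le C\big(s^{-\delta}q+e^{-s^\delta}\sqrt q\big).$$
The first term has a finite time integral, by dyadic summation and $Q\le C\log s$. So does the second, by (7) for $H_0$. Hence $\operatorname{dist}(\theta(t),S)\le j$ for some $j$ and all $t$. By (6),
$$\int_0^\infty\sqrt{H_{1,j}\,q}\,dt\ge\int^\infty\frac{ds}{s\log s}=\infty,$$
which contradicts (7).

*Case 2: for arbitrarily large $T$, some active gap is at most $T^\delta$ when $s=T$.* Take a large such $T$, put $D=T^\delta$, and let
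$$I_j=\{i:a_i(\theta)\le D\text{ when }s=T^{\epsilon^j}\},\qquad j=0,\dots,p.$$
These $p+1$ sets increase with $j$, and each contains an active index. Thus $I_j=I_{j+1}$ for some $j<p$. Write $I=I_j$ and $N=T^{\epsilon^j}$. Then $N^\delta\le D\le N^\epsilon$. Since the gaps are nondecreasing, throughout the range $N^\epsilon\le s\le N$ we have
$$a_i(\theta)\le D\quad(i\in I),\qquad a_i(\theta)>D\quad(i\notin I).\tag{8}$$
In particular $\|P_I\theta\|\le CN^\epsilon$ in this range. By the bound on $Q$ and (7) for $H_0$,
$$\int_{N^\epsilon\le s\le N}\Delta\,dt\le\frac{C\log N}{D}+Ce^{-D}N^{(p+1)/2}\le C.$$

At the start of the range, $\|\theta\|\le CN^\epsilon$. Integrating Lemma 2.2(a) gives $\operatorname{dist}(\theta,S+V_I)\le CN^\epsilon$ on the whole range. The space $S+V_I$ is the orthogonal sum of $F_I$ and $V_I$, so $\operatorname{dist}(\theta,F_I)\le CN^\epsilon$. For large $T$ the trajectory therefore lies in $A_I$ while $\sqrt N\le s\le N$. Now (7) for $H_{2,I}$ gives
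$$\int_{\sqrt N\le s\le N}\sqrt q\,dt\le CN^{21/20}.$$

Next integrate Lemma 2.2(c) from $s=\sqrt N$, with $\eta=N^{-1/2}$. For $i\in I$, the integral of $a_i(f)$ is an increment of the $i$th gap, so it is at most $D$ by (8). For $\sqrt N\le s\le N$ we obtain
$$\operatorname{dist}(\theta,S)\le C\big(\sqrt N+\sqrt N\,D+N^{-1/4}N^{21/20}+\sqrt N\log N\big)\le CN^{4/5}.$$
The seminorms $\operatorname{dist}(\theta,S_I)$ and $\operatorname{dist}(\theta,S)+\|P_I\theta\|$ have the same kernel, so they are equivalent. Hence $\operatorname{dist}(\theta,S_I)\le CN^{4/5}$. For large $T$ the trajectory thus lies in $B_I$ while $N/2\le s\le N$, and
$$\int_{N/2\le s\le N}\sqrt{H_{3,I}\,q}\,dt\ge\int_{N/2}^N\frac{ds}s=\log2.$$
There are finitely many sets $I$, and $N\to\infty$ as $T\to\infty$. This again contradicts (7). $\square$

### 3.2 At least three tuning parameters

The next lemma extends the positive-part argument of [20, Theorem 4] from sign changes to signed permutations.

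**Lemma 3.2.** *Suppose that $\hat\Lambda$ depends on $y$ only through $x=y^\downarrow$. Put $m(x)=\mathbb E[\hat\Lambda\mid x]$ and $\kappa(x)=\mathbb E[\|\hat\Lambda\|^2\mid x]$. If $\kappa$ is bounded and $m$ is $C^1$ with bounded derivative, then*
$$R(\theta,\hat\Lambda)\le p+\mathbb E_\theta\big[(\kappa-2\operatorname{div}m)(y^\downarrow)\big].$$

*Proof of Theorem 3.1(b).* First let $L$ be convex of dimension three. Let $P_S$ be the orthogonal projection onto $S=\operatorname{span}L$. The function $h(x)=\pi^{-2}(1+\|P_Sx\|^2)^{-2}$ integrates to one over each translate of $S$. With $dv$ denoting Lebesgue measure on $S$, define
$$m(x)=\int_Lh(x-v)\frac{v}{\|v\|^2}\,dv,\qquad\hat\Lambda=m(y^\downarrow).\tag{9}$$
The function $m$ takes values in the relative interior of $L$. It is smooth and bounded, with bounded derivative.

Let $\Sigma$ be the set of unit vectors in $L$. Polar coordinates and integration by parts give
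$$\operatorname{div}m(x)=-\int_\Sigma\int_0^\infty\varrho\,\frac{\partial}{\partial\varrho}h(x-\varrho u)\,d\varrho\,du=\int_L\frac{h(x-v)}{\|v\|^2}\,dv .$$
By the Cauchy–Schwarz inequality, $\|m\|^2\le\operatorname{div}m$. Lemma 3.2 yields
$$R(\theta,\hat\Lambda)\le p-\mathbb E_\theta\operatorname{div}m(y^\downarrow)<p.\tag{10}$$

For a general family, choose linearly independent $u_1,u_2,u_3\in L$ of unit $\ell_1$ norm, and construct $m$ for the convex cone they generate. If $L$ is convex, we are done. Otherwise write $m(y^\downarrow)=\sum_jc_ju_j$ and $c=\sum_jc_j$, and take $\hat\Lambda=(c/p)u_j$ with probability $c_j/c$. The conditional mean of this rule is $m/p$. Since $c=\|m\|_1\le\sqrt p\,\|m\|$, its conditional second moment is at most $\|m\|^2/p\le\operatorname{div}(m/p)$. Lemma 3.2 again gives risk below $p$. $\square$

## 4 Tuned OSCAR vs. OLS in non-orthogonal designs

The proof of Theorem 3.1(a) uses the fact that gaps never decrease along a trajectory. If $X'X$ is not a multiple of the identity, one tuning vector may close a gap that another one opens. Two parameters can then be enough.

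**Theorem 4.1.** *Let $p\ge3$, and suppose that $X'X$ is not a multiple of $I_p$. Assume that*

*(a) $X'X$ is diagonal, or*

*(b) every row of $n(X'X)^{-1}-I_p$ has $\ell_1$ norm less than $1/(2p)$.*

*Then some tuning rule in the OSCAR family has $R(\beta,\hat\Lambda)<p$ for all $\beta$.*

In this section we put $y=\hat\beta^{OLS}$, $M=(X'X)^{-1}$ and $\|v\|_X=\|Xv\|/\sigma$. The displacement $g=y-\hat\beta_\Lambda$ is characterized by the optimality condition
$$g\in M\,\partial J_\Lambda(y-g).\tag{11}$$
We need two lemmas. The first turns a random path into a dominating rule.

**Lemma 4.2.** *Let $\gamma(t)$, $t\ge0$, be a locally Lipschitz path tending to infinity, and let $\Lambda^+(t),\Lambda^-(t)\in L$. Suppose that these are jointly measurable functions of $t$ and of a random vector. Let $g^\pm(t)$ be the displacement at $y=\gamma(t)$ for the tuning vector $\Lambda^\pm(t)$. Assume that*

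*(a) $\dot\gamma=(g^++g^-)/2$ for almost all $t$;*

*(b) the function $e=(\|g^+\|_X^2+\|g^-\|_X^2)/2$ satisfies $\int_0^\infty e\,dt<\infty$ almost surely;*

*(c) the occupation measure $A\mapsto\mathbb E\int_0^\infty\mathbf 1_A(\gamma(t))\,dt$ has a bounded density.*

*Then some tuning rule in $L$ has risk less than $p$ at every $\beta$.*

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, the following holds after a signed permutation of the columns of $X$. There are an index $i<p$, a positive and strictly decreasing arithmetic sequence $\Lambda_*$, and an arithmetic sequence $\Lambda_1$ such that*
$$a_i(M\Lambda_*)=0,\qquad a_j(M\Lambda_*)>0\quad(j\ne i),\qquad a_i(M\Lambda_1)>0.$$

*Proof of Theorem 4.1.* Signed permutations of the columns do not affect the assertion, so we use Lemma 4.3. Put $u=M\Lambda_*$ and $v=M\Lambda_1$. After multiplying $\Lambda_1$ by a small positive number, we may assume that $\Lambda_*\pm\Lambda_1$ are positive and strictly decreasing, and that all gaps of $u+v$ are positive. Define the linear functional $h(x)=a_i(x)/a_i(v)$. Then $h(u)=0$ and $h(v)=1$.

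*Available displacements.* Choose $0<\mu\le a_i(\Lambda_*+\Lambda_1)$ so small that $\nu=u+v-\mu M\alpha_i$ satisfies $h(\nu)>0$. For $x\in K$ we have $\Lambda\in\partial J_\Lambda(x)$. If also $a_i(x)=0$, then $\partial J_\Lambda(x)$ contains the segment from $\Lambda$ to $r_i\Lambda=\Lambda-a_i(\Lambda)\alpha_i$.

Let $y\in K$. By (11), the following are displacements at $y$, provided that $a_j(y-g)\ge0$ for all $j\ne i$.

| Tuning vector | Displacement $g$ | Condition on $\tau$ |
|---|---|---|
| $\tau(\Lambda_*-\Lambda_1)$ | $\tau(u-v)$ | $\tau>0$ |
| $\tau(\Lambda_*+\Lambda_1)$ | $\tau(u+v)$ | $0<\tau\le h(y)$ |
| $\tau(\Lambda_*+\Lambda_1)$ | $\tau\nu$ | $\tau=h(y)/h(\nu)$ |

The average of the third displacement and the first, taken with $\tau=h(y)$, is $h(y)\,d$, where
$$d=\tfrac12\big(\nu/h(\nu)+u-v\big),\qquad h(d)=0.$$
For $p\ge3$ the vector $\alpha_i$ is not an arithmetic sequence. Hence $u,v,d$ are linearly independent. Complete them to a basis by vectors in $\ker h$, and denote the coordinates in this basis by $(\xi,h,\zeta,r)\in\mathbb R^3\times\mathbb R^{p-3}$.

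*The path.* Let $(A,B,Z,r)$ be uniform on $[1,2]^3\times[0,1]^{p-3}$. The coordinate $r$ stays fixed. The path consists of stages $k=k_0,k_0+1,\dots$, and stage $k$ begins at
$$(\xi,h,\zeta)=(16^kA,\ 4^{-k}B,\ 2^kZ).$$
Each stage has three parts.

1. Move with velocity $h\,d$ until $\zeta=2^{k+1}Z$.
2. Move with velocity $32^{-k}(u+v)$ until $\xi$ has increased by $\ell_+$.
3. Move with velocity $32^{-k}(u-v)$ until $\xi$ has increased by a further $\ell_-$.

The positive numbers $\ell_\pm$ are determined by
$$\ell_++\ell_-=15\cdot16^kA,\qquad\ell_+-\ell_-=(4^{-k-1}-4^{-k})B,$$
so the stage ends where the next one begins. Part 1 uses the two displacements averaged above. In parts 2 and 3 we take $g^+=g^-$.

During stage $k$ we have $16^k\le\xi\le2\cdot16^{k+1}$ and $0<h\le\xi$. The position is $(\xi-h)u+h(u+v)+O(2^k)$. If $k_0$ is large, all gaps other than the $i$th are therefore at least $c\,16^k$ for some $c>0$, while the displacements are bounded. In part 2 we also have $32^{-k}\le h$. All the required displacements are thus available, and condition (a) of Lemma 4.2 holds.

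*Energy.* Part 1 lasts $O(8^k)$ and has $e=O(16^{-k})$. Parts 2 and 3 last $O(16^k32^k)$ and have $e=O(32^{-2k})$. Stage $k$ contributes $O(2^{-k})$ to $\int e\,dt$, which proves (b).

*Occupation.* In part 1, the vector $(\xi,h,r)$ is constant and has density at most $4^{-k}$, while $\zeta$ moves with speed at least $4^{-k}$. In part 2, the vector $(\xi-h,\zeta,r)$ is constant and has density at most $32^{-k}$, while $\xi$ moves with speed $32^{-k}$. The same holds in part 3 with $\xi+h$ in place of $\xi-h$.

Each part therefore has occupation density at most one in these coordinates. A given value of $\xi$ is possible in at most two stages. This proves (c), and Lemma 4.2 completes the proof. $\square$

**Remark 4.4.** For $p\ge3$, among designs satisfying (a) or (b), OSCAR can be tuned to dominate OLS exactly when $X'X$ is not a multiple of $I_p$. We do not know whether this equivalence holds for all designs of full rank.

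## 5 Applications to signal denoising

We return to (1) and the notation of Section 2. The gain guaranteed by (10) is small. It is nevertheless enough to cover the possible losses of a cautious version of unbiased risk minimization. Combining the two rules gives domination at little cost.

**Theorem 5.1.** *Assume (1). Let $L$ be a convex tuning family of dimension three, and let $\omega$ be the fraction of the unit sphere of $\operatorname{span}L$ that lies in $L$. There is a tuning rule in $L$ such that, for every $\beta$, we have $R(\beta,\hat\Lambda)<p$ and*
$$R(\beta,\hat\Lambda)\le\inf_{\Lambda\in L}R(\beta,\Lambda)+C\sqrt p\,\log\Big(p+\frac{\|X\beta\|}\sigma+\frac1\omega\Big),$$
*where $C$ is an absolute constant.*

For the quadratic family, $\omega$ is bounded below uniformly in $p\ge3$. Indeed, the Gram matrix of its normalized generators is nonsingular and converges to that of the normalized functions $1,t,t^2$ in $L^2[0,1]$. Adding a quadratic term to the OSCAR weights thus gives an estimator that is always better than OLS. When $\|X\beta\|/\sigma$ is polynomially bounded in $p$, its risk also exceeds that of the best fixed OSCAR by at most $O(\sqrt p\log p)$.

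For fixed $\Lambda$, put
$$D_\Lambda=\|g_\Lambda\|^2-2\langle g_\Lambda,z\rangle,\qquad\hat D_\Lambda=\|g_\Lambda\|^2-2(p-k_\Lambda).$$
The first quantity is the loss of SLOPE minus the loss of OLS. By Stein's identity [17] and Fact 2.1(c), both have expectation $R(\theta,\Lambda)-p$.

**Lemma 5.2.** *For fixed $\Lambda$ and $x>0$, with probability at least $1-e^{-x}$,*
$$D_\Lambda-\hat D_\Lambda\le\sqrt p+\|g_\Lambda\|^2/\sqrt p+2\sqrt p\,x.$$

*Proof of Theorem 5.1.* For $p$ below any absolute constant, rule (9) suffices. We may therefore assume that $p$ is large. Put
$$N=p+\|\theta\|+1/\omega,\qquad\hat N=p+\|y\|+1/\omega.$$

*The first rule.* Let $\hat\Lambda_1$ be rule (9). Restricting the integral for $\operatorname{div}m$ to $\|v\|\le1$ gives $\operatorname{div}m(x)\ge\omega(2+\|x\|)^{-4}$. By (10) and Jensen's inequality,
$$R(\theta,\hat\Lambda_1)\le p-N^{-5}.\tag{12}$$

*The second rule.* We minimize the risk estimate with a fallback, as in the hybrid scheme of [5]. Let $\Gamma$ be a maximal $1$-separated subset of $L$ containing $0$. If $\|\Lambda\|\ge p\|y\|$, then $\lambda_1\ge\|y\|_1$, so $\operatorname{prox}_\Lambda(y)=0$. Thus $\hat D_\Lambda$ takes finitely many values on $\Gamma$. Let $\tilde\Lambda$ be its first minimizer in a fixed enumeration, and set
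$$\hat\Lambda_2=\begin{cases}\tilde\Lambda&\text{if }\hat D_{\tilde\Lambda}\le-126\sqrt p\log\hat N,\\0&\text{otherwise.}\end{cases}$$
Almost surely $\hat D_{\tilde\Lambda}\le\hat D_0=0$, and so $\|g_{\tilde\Lambda}\|^2\le2p$.

The set $\Gamma_N=\{\Lambda\in\Gamma:\|\Lambda\|\le3N^2\}$ has at most $343N^6$ elements. Let $E$ be the event that $\|z\|\le N/2$ and that the inequality of Lemma 5.2 holds with $x=30\log N$ for all $\Lambda\in\Gamma_N$. A union bound and Gaussian concentration give $\mathbb P(E^c)\le CN^{-24}$.

On $E$ we have $\sqrt N\le\hat N\le2N$ and $p\|y\|\le2N^2$. The set $\Gamma_N$ contains a vector of norm at least $2N^2$, so on $E$ it produces every estimate that $\Gamma$ produces. It follows that
$$D_{\tilde\Lambda}\le\hat D_{\tilde\Lambda}+63\sqrt p\log N\quad\text{on }E.$$
Considering the two cases in the definition of $\hat\Lambda_2$, we obtain on $E$
$$D_{\hat\Lambda_2}\le0,\qquad D_{\hat\Lambda_2}\le\hat D_\Lambda+C\sqrt p\log N\quad\text{for all }\Lambda\in\Gamma.$$
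On $E^c$ we use $D_{\hat\Lambda_2}\le4p+\|z\|^2$ and $\hat D_\Lambda\ge-2p$. By the Cauchy–Schwarz inequality, $\mathbb E[(6p+\|z\|^2)\mathbf 1_{E^c}]\le CN^{-11}$. Therefore
$$R(\theta,\hat\Lambda_2)\le p+CN^{-11},\qquad R(\theta,\hat\Lambda_2)\le\inf_{\Lambda\in\Gamma}R(\theta,\Lambda)+C\sqrt p\log N.\tag{13}$$
By Fact 2.1(b), $\sqrt{R(\theta,\Lambda)}$ is $1$-Lipschitz in $\Lambda$. The infimum over $L$ is at most $p$, so the infimum over $\Gamma$ exceeds it by at most $2\sqrt p+1$.

*The combination.* Use $\hat\Lambda_1$ with probability $1/p$ and $\hat\Lambda_2$ otherwise. By (12) and (13), the risk is at most $p+CN^{-11}-N^{-6}$, which is less than $p$ for large $p$. It is also at most $R(\theta,\hat\Lambda_2)+1$, which gives the oracle inequality. $\square$

**Remark 5.3.** Theorem 3.1(a) concerns exact domination and gives no lower bound on the excess risk. The construction of $\hat\Lambda_2$, with $\omega=1$, also works in the OSCAR family. Thus (13) shows that the unavoidable excess can be very small when $p$ is large.

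**Remark 5.4 (Debiased SLOPE).** The debiased estimator of [15] refits least squares on the selected pattern. Under (1) it equals $Py$ for a data-dependent orthogonal projection $P$. It cannot dominate OLS for any tuning family, which is an instance of the phenomenon found by Kempthorne [10]. Indeed, under the prior $\theta\sim N(0,3I_p)$ the posterior mean is $3y/4$, and so
$$\mathbb E\|Py-\theta\|^2-p=\tfrac12\,\mathbb E\|y-Py\|^2 .$$
The right side is positive unless $Py=y$ almost surely.

## A Appendix

Throughout, $\varphi$ denotes the standard Gaussian density on $\mathbb R^p$.

*Proof of Lemma 2.2.* By symmetry, the function $\psi(y)=\mathbb E[\,|a_i(g)|\mid y]$ is invariant under $r_i$. By (2),
$$a_i(f(\theta))=\int_{a_i(y)>0}\psi(y)\big[\varphi(y-\theta)-\varphi(r_iy-\theta)\big]dy.$$
The ratio $\varphi(r_iy-\theta)/\varphi(y-\theta)$ equals $\exp(-2a_i(y)a_i(\theta)/\|\alpha_i\|^2)$. Hence the difference of the two densities is their sum multiplied by $\tanh(a_i(y)a_i(\theta)/\|\alpha_i\|^2)$. This proves (4).

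Now consider the open cube $\|x-\theta\|_\infty<D/2$. If $i\notin I$, every point of this cube satisfies $x_j>0$ for $j\le i$, and $x_j>|x_l|$ for $j\le i<l$. Such a point can therefore be moved into $K$ by an element of $W_I$. It follows that $J_\Lambda(x)=\max_{w\in W_I}\langle w\Lambda,x\rangle$ on the cube.

On the event $E=\{\|z\|<D/4,\ \|g\|<D/4\}$, the point $y-g$ lies in the cube. Fact 2.1(a) gives
$$g\in\operatorname{conv}(W_I\hat\Lambda)\subset S+V_I\quad\text{on }E.$$
If $I$ has no active index, then $W_I$ fixes $S$ pointwise, so $g\in S$ on $E$. Moreover,
$$\mathbb E_\theta\big[\|g\|\mathbf 1_{E^c}\big]\le4q/D+\sqrt{q\,\mathbb P(\|z\|\ge D/4)}\le C\Delta.$$
Parts (a) and (b) now follow from Jensen's inequality.

For (c), let $G$ be the part of $E$ on which $\|g\|<\eta$ and $y$ is at distance at least $\eta$ from all hyperplanes $\{x_j=0\}$ and $\{x_j=\pm x_l\}$, $j\ne l$. On $G$, the point $y-g$ lies on none of these hyperplanes. Thus $J_{\hat\Lambda}$ is differentiable there, and $g=w\hat\Lambda$ for some $w\in W_I$. Consequently, on $G$,
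$$\operatorname{dist}(g,S)\le\|w\hat\Lambda-\hat\Lambda\|=\|P_I(w\hat\Lambda-\hat\Lambda)\|\le2\|P_Ig\|\le C\sum_{i\in I}|a_i(g)|.$$
The hyperbolic tangent in (4) is nonnegative everywhere and is at least $\tanh(\eta/2)\ge\eta/3$ on $G$. Hence
$$\mathbb E_\theta\big[\operatorname{dist}(g,S)\mathbf 1_G\big]\le\frac C\eta\sum_{i\in I}a_i(f).$$
Finally, $y$ is within distance $\eta$ of one of the hyperplanes with probability at most $C\eta$. Therefore
$$\mathbb E_\theta\big[\|g\|\mathbf 1_{G^c}\big]\le C\Delta+q/\eta+C\sqrt{\eta q}.$$
Adding the last two bounds proves (c). $\square$

*Proof of Lemma 2.3.* Add $s^{-p-1}$ to $\mathcal H$. Let $\Phi_t$ be the flow of $f$, and let $B\subset K_2$ be a closed ball. Once an orbit has entered $B$, its coordinate $s$ increases, with speed bounded below while the orbit is in $B$. Every orbit therefore spends a total time at most $T_B<\infty$ in $B$.

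By Liouville's formula and (5), the Jacobian determinant of $\Phi_t$ at $x$ is at least $e^{Q(t)/2}$, where $Q$ is computed along the trajectory from $x$. A change of variables gives, for $H\in\mathcal H$,
$$\int_B\int_0^\infty H(\Phi_tx)\,e^{Q(t)/2}\,dt\,dx\le\int_{K_2}H(\theta)\int_0^\infty\mathbf 1_B(\Phi_{-t}\theta)\,dt\,d\theta\le T_B\int_{K_2}H.$$
Since $\mathcal H$ is countable, some trajectory satisfies $\int_0^\infty He^{Q/2}\,dt<\infty$ for all $H\in\mathcal H$. As $\int_0^\infty qe^{-Q/2}\,dt\le2$, the Cauchy–Schwarz inequality gives (7).

Finiteness of $\int_0^\infty s^{-p-1}\,dt$ forces $s\to\infty$. Also $\dot s\le Cs$, so $s(t+1)\le Cs(t)$. Hence
$$e^{Q(t)/2}s(t)^{-p-1}\le C\int_t^{t+1}e^{Q(u)/2}s(u)^{-p-1}\,du\le C.$$
Since $s\ge2$, this gives $Q\le C\log s$. $\square$

*Proof of Lemma 3.2.* The density of $y^\downarrow$ on $K$ is $\rho(x)=\sum_w\varphi(x-w\theta)$. Put
$$\bar\theta(x)=\rho(x)^{-1}\sum_w\varphi(x-w\theta)\,w\theta .$$
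For $x\in K$ and every $w$ we have $a_i(w\theta)[\varphi(x-w\theta)-\varphi(x-r_iw\theta)]\ge0$. Pairing $w$ with $r_iw$ shows that $\bar\theta(x)\in K$.

By Fact 2.1(b),
$$R(\theta,\hat\Lambda)=\int_K\mathbb E_U\sum_w\|\Pi_K(x-\hat\Lambda)-w\theta\|^2\varphi(x-w\theta)\,dx.$$
As a function of $v$, the sum $\sum_w\|v-w\theta\|^2\varphi(x-w\theta)$ equals $\rho(x)\|v-\bar\theta(x)\|^2$ plus a constant. Since $\bar\theta(x)\in K$, removing $\Pi_K$ cannot decrease the integral. Expanding the square then gives
$$R(\theta,\hat\Lambda)\le p+\int_K\big(\kappa\rho+2\langle m,\nabla\rho\rangle\big)dx.$$
Now integrate by parts. The outer normals of $K$ are the vectors $-\alpha_i/\|\alpha_i\|$, and $m$ takes values in $K$. The boundary term is therefore nonpositive, which proves the lemma. $\square$

*Proof of Lemma 4.2.* Let $C_0$ bound the occupation density, and put
$$F(t)=C_0^{-1}\exp\Big(-\int_t^\infty e\,du\Big).$$
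Then $0<F\le1/C_0$ and $\dot F=eF$. Consider the measure $F\,dt\,d\mathbb P$ on pairs consisting of a time and a realization of the path. Its image under $\gamma$ has a density $\chi\le1$.

Given $y$, take $\hat\Lambda=0$ with probability $1-\chi(y)$. Otherwise draw a pair from the conditional distribution of this measure given $\gamma(t)=y$, and use $\Lambda^+(t)$ or $\Lambda^-(t)$ with equal probabilities.

Let $\varphi_\beta(y)\propto\exp(-\|y-\beta\|_X^2/2)$ be the density of $y$. Comparing the SLOPE criterion at its minimizer and at zero gives $\|g\|_X\le\|y\|_X$, so the following integrals converge absolutely:
$$\begin{aligned}
R(\beta,\hat\Lambda)-p&=\int\Big(\mathbb E[\|g\|_X^2\mid y]\,\varphi_\beta(y)+2\big\langle\mathbb E[g\mid y],\nabla\varphi_\beta(y)\big\rangle\Big)dy\\
&=\mathbb E\int_0^\infty F\Big(e\,\varphi_\beta(\gamma)+2\frac d{dt}\varphi_\beta(\gamma)\Big)dt\\
&=-2\,\mathbb E\big[F(0)\varphi_\beta(\gamma(0))\big]-\mathbb E\int_0^\infty Fe\,\varphi_\beta(\gamma)\,dt<0.
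\end{aligned}$$
The last equality is integration by parts, using $\gamma(t)\to\infty$. $\square$

*Proof of Lemma 4.3.* In case (a), write $M=\operatorname{diag}(m_1,\dots,m_p)$. Put a largest entry last and arrange the others in nonincreasing order. Then $m_{p-1}<m_p$. Take $i=p-1$ and $\Lambda_1=-\mathbf 1$. Let $\Lambda_*$ be the arithmetic sequence whose last two terms are $m_p$ and $m_{p-1}$, in this order. All three conditions follow directly.

In case (b) we may replace $M$ by $nM$. Some vector in $\{-1,1\}^p$ is not an eigenvector of $M$. Otherwise, two sign vectors differing in one coordinate would have the same eigenvalue, since their inner product is $p-2\ne0$. This would make $M$ a multiple of the identity.

After changing the signs of the columns, we may thus assume that $M\mathbf 1$ is not constant. Its entries are positive by (b). Arrange them in nonincreasing order, and then exchange two unequal neighbours, in positions $i$ and $i+1$. Now $a_i(M\mathbf 1)<0$, while $a_j(M\mathbf 1)\ge0$ for $j\ne i$.

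Let $\Lambda_1=(p,p-1,\dots,1)'$. By (b), $\|M\Lambda_1-\Lambda_1\|_\infty<1/2$, so all gaps of $M\Lambda_1$ are positive. The sequence
$$\Lambda_*=\mathbf 1-\frac{a_i(M\mathbf 1)}{a_i(M\Lambda_1)}\,\Lambda_1$$
has the required properties. $\square$

*Proof of Lemma 5.2.* We use the Gaussian change of variables formula, a finite-dimensional case of [14]. For $t>0$, the map $z\mapsto z+tg_\Lambda(\theta+z)$ is Lipschitz and strongly monotone, so it is a bijection. By Fact 2.1(c), its Jacobian determinant is almost everywhere $(1+t)^j$, where $j=p-k_\Lambda$. Hence
$$\mathbb E\exp\Big(j\log(1+t)-t\langle g_\Lambda,z\rangle-\tfrac12t^2\|g_\Lambda\|^2\Big)=1.$$
By Markov's inequality, the exponent is at most $x$ with probability at least $1-e^{-x}$. Since $\log(1+t)\ge t-t^2/2$ and $j\le p$, on this event
$$D_\Lambda-\hat D_\Lambda=2j-2\langle g_\Lambda,z\rangle\le tp+t\|g_\Lambda\|^2+2x/t.$$
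It remains to take $t=p^{-1/2}$. $\square$
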